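# The Memory Needed for Linear State Secrecy without Feedback or Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports on an unstable linear Gaussian plant over i.i.d. packet-dropping links to a user and an eavesdropper, with no acknowledgments and no shared key. Both reception probabilities lie strictly between zero and one, and the user could track the plant from uncoded measurements. We ask how many state variables a linear time-varying filter at the sensor needs so that the eavesdropper's error diverges almost surely while the user's expected error stays bounded.

If the user has the better link and each packet carries one extra real number, three variables suffice for every such plant. The loss to the user can be made arbitrarily small, and the eavesdropper's error at time $k$ is eventually at least $\exp(k/(\log k)^\alpha)$ for a constant $\alpha$. In contrast, no linear mechanism of fixed order gives exponential growth. For exponential growth, order $\log_2\log k+O(1)$ is sufficient and order $(1/3-o(1))\log\log k/\log\log\log k$ is necessary. The lower bound follows from an inequality for arbitrary time-varying Kalman filters of fixed state dimension: some bounded set of measurements is as informative, up to a polynomial factor, as some set containing all but a small fraction of them.

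## 1. Introduction

A wireless sensor that reports to a remote estimator also reports to anyone within range. Wyner (1975) showed that a better channel to the intended receiver can replace a secret key. In control applications one would like to exploit this advantage with a small recursive filter, so that decoding remains a Kalman filtering problem.

Tsiamis, Gatsis and Pappas (2016) formulated this problem for unstable plants and packet-dropping links. They showed that if the user has the higher reception probability, random withholding of measurements keeps the user's expected error bounded and makes the eavesdropper's diverge. As they observed, the divergence holds only in expectation, and the eavesdropper's actual error keeps returning to small values. They asked for better mechanisms, and whether the channel advantage is necessary in general.

Later work obtained stronger guarantees from additional resources. With acknowledgments, Leong et al. (2017) removed the need for a channel advantage. The State-Secrecy Codes of Tsiamis et al. (2017), which also use acknowledgments, are linear, have fixed order, and make the eavesdropper's error grow exponentially almost surely. Kennedy et al. (2022) replace acknowledgments by a prearranged secret schedule, and Hu et al. (2026) use an encryption key. Wiese et al. (2016) use block codes on non-stochastic wiretap channels.

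In this paper we study what a linear filter can achieve with neither acknowledgments nor keys, as a function of its order. The model is given in Section 2. Throughout, both reception probabilities lie in $(0,1)$, and the user can track the plant from uncoded measurements.

In Section 3 we show that almost sure secrecy is possible exactly when the user has the better link. A filter of order three, which appends one real number to each packet, then achieves it with nearly exponential growth (Theorem 1).

In Section 4 we bound the growth attainable by any linear mechanism in terms of its order (Theorem 3). Fixed order never gives exponential growth, so the acknowledgments in State-Secrecy Codes cannot be removed by a better choice of gains. When the user has the better link, the order needed for exponential growth is $(\log\log k)^{1+o(1)}$ (Corollary 4 and Theorem 5). The main new tool is an inequality for Kalman filters (Theorem 6), which needs no observability, stationarity or bound on the gains. We know of no earlier lower bound on the order of a secrecy mechanism. Section 5 gives examples and Section 6 concludes.

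The constructions use several known ideas. Masking by a free trajectory of the plant comes from State-Secrecy Codes. The mask is delivered by secret sharing (Shamir, 1979; Benaloh and Leichter, 1988), using the tribes function (Ben-Or and Linial, 1985) and amplification by composition (Moore and Shannon, 1956). Sharing among an unbounded sequence of parties is studied by Komargodski et al. (2016) and Beimel and Othman (2018), where the cost is the size of the shares. Our results have analogues in finite-memory hypothesis testing: time-varying rules can be consistent (Cover, 1969), but their Bayes error decays subexponentially (Tay et al., 2008). Those results concern finitely many memory states, whereas our variables are real.

## 2. Problem Formulation

The plant is
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Cx(k)+v(k), \tag{1}$$
with $x(k)\in\mathbb R^n$ and $y(k)\in\mathbb R^m$. The vectors $x(0),w(k),v(k)$ are independent centered Gaussians with covariances $\Sigma_0,Q,R\succ0$. The spectral radius $\rho$ of $A$ exceeds one. Logarithms are natural unless a base is shown.

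At time $k$ the sensor sends a real vector $\hat y(k)$. The user ($i=1$) and the eavesdropper ($i=2$) receive it with probability $p_i\in(0,1)$ and otherwise see an erasure. We write $q_i=1-p_i$. Receptions are independent over time, and independent of the plant and of the sensor's randomness. The sensor never learns them.

The model and the mechanism are public. Let $P_i(k)$ be the conditional covariance of $x(k)$ given the data of receiver $i$ up to time $k-1$. Let $P_0(k)$ be the user's covariance under the uncoded mechanism $\hat y=y$.

**Assumption 1.** $\sup_k\operatorname{tr}\mathbb E P_0(k)<\infty$.

As in Sinopoli et al. (2004), $\mathbb EP_0(k+1)\succeq q_1A\,\mathbb EP_0(k)A^\top+Q$. Hence $\operatorname{tr}\mathbb EP_0(k)\ge\lambda_{\min}(Q)\sum_{t<k}(q_1\rho^2)^t$, and Assumption 1 implies
$$q_1\rho^2<1. \tag{2}$$

**Definition 1 (Linear mechanism).** A linear mechanism is a recursion
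$$\begin{bmatrix}s(k+1)\\ \hat y(k)\end{bmatrix}=\Xi_k\begin{bmatrix}s(k)\\ y(k)\\ \omega(k)\end{bmatrix},\qquad s(0)=0, \tag{3}$$
where the $\Xi_k$ are deterministic matrices and the $\omega(k)$ are independent standard Gaussian vectors drawn privately by the sensor. It has *order* $d(k)$ if $d$ is nondecreasing and $\dim s(k)\le d(k)$. ⋄

**Definition 2 (Secrecy).** A mechanism is *admissible* if $\sup_k\operatorname{tr}\mathbb EP_1(k)<\infty$. An admissible mechanism achieves *almost sure secrecy* if $\operatorname{tr}P_2(k)\to\infty$ almost surely. It achieves *exponential secrecy* if $\liminf_k k^{-1}\log\operatorname{tr}P_2(k)>0$ almost surely. ⋄

**Remark 1.** Arithmetic and packets are exact, as is customary in this model. The order counts stored real variables; the clock and the public gains are free. Under (3), each receiver's optimal estimator is a Kalman filter of dimension $n+d(k)$. Our constructions use packets in $\mathbb R^{m+1}$, one coordinate more than in Tsiamis et al. (2016). Our impossibility results allow packets of any dimension. ⋄

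## 3. Almost Sure Secrecy

For $p_1>p_2$ define $\gamma=\log(1/q_1)/\log(q_2/q_1)$.

**Theorem 1 (Order three suffices).** *Let Assumption 1 hold. If $p_1\le p_2$, no mechanism, linear or not, achieves almost sure secrecy. If $p_1>p_2$, then for every $\eta>0$ and $\alpha>\gamma$ there is a linear mechanism of order three, with packets in $\mathbb R^{m+1}$, such that*
$$\operatorname{tr}\mathbb EP_1(k)\le(1+\eta)\operatorname{tr}\mathbb EP_0(k)\quad\text{for all }k, \tag{4}$$
*and, almost surely, $\log\operatorname{tr}P_2(k)\ge k/(\log k)^\alpha$ for all large $k$.* ⋄

The mechanism adds a free trajectory of the plant, with a private amplitude, to the measurements. The extra coordinate carries shares of that amplitude. Enough shares determine it exactly. A single share determines it roughly, which limits the user's error on the rare occasions when too many shares are lost.

Fix $u\in\mathbb R^n$ such that $|A^ku|/\rho^k$ is bounded above and away from zero. A nonzero real or imaginary part of an eigenvector for an eigenvalue of modulus $\rho$ has this property. Divide time into blocks $B_j=[t_j,t_{j+1})$ of length $\ell_j$, with $t_0=0$. For $t\in B_j$ send
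$$\hat y(t)=\begin{bmatrix}y(t)+CA^tu\,\kappa_j\\ \kappa_j+\nu_j\,g(t)^\top\zeta_j\end{bmatrix},\qquad \kappa_j=\kappa_{j-1}+\sigma_j\chi_j,\quad\kappa_{-1}=0. \tag{5}$$
The scalars $\chi_j$ and vectors $\zeta_j$ are independent, private and standard Gaussian. The vectors $g(t)$ and the numbers $\sigma_j,\nu_j>0$ are public.

Certain subsets of each block are declared *open*. A receiver *opens* a block if its set of reception times in that block is open. Let $\varphi$ be a function such that $\varphi(t)$ and $2t\log\rho-\varphi(t)$ are nondecreasing for large $t$. We require the following.

- **(S1)** If $S\subseteq B_j$ is open, a linear combination of the numbers $\kappa+g(t)^\top\zeta$, $t\in S$, equals $\kappa$ identically in $(\kappa,\zeta)$. Otherwise there is a vector $h$ with $1+g(t)^\top h=0$ for all $t\in S$. Uniformly in $j$, $|g(t)|=O(\ell_j)$, $|h|=O(\ell_j^2)$ and $\ell_j=O(\sqrt{j+1})$.
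- **(S2)** The probabilities that the eavesdropper opens $B_j$ are summable.
- **(S3)** For some $\beta\in(0,1)$ and all large $t$, the probability that the user opens no block contained in $[\beta t,t)$ is at most $\exp(-\varphi(t)-t^{2/3})$.

**Lemma 2.** *Under Assumption 1 and (S1)–(S3), for every $\eta>0$ there are $\sigma_j,\nu_j$ such that (5) satisfies (4) and, almost surely, $\log\operatorname{tr}P_2(k)\ge\varphi(k)-O(\log k)$.* ⋄

The proof is in the Appendix.

**Proof of Theorem 1.** Necessity follows from the usual degradation argument. If $p_1\le p_2$, the eavesdropper can keep each intercepted packet with probability $p_1/p_2$. The retained data have the same joint law with the state as the user's data, so $\operatorname{tr}\mathbb EP_2(k)\le\operatorname{tr}\mathbb EP_1(k)$. This excludes divergence in expectation for an admissible mechanism. By Fatou's lemma it excludes almost sure divergence as well.

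Now let $p_1>p_2$. Let $b_j$ be the least integer with $(q_2/q_1)^{b_j}\ge8\log(j+2)$, and let
$$a_j=\big\lceil 2\log(j+2)\,q_2^{-b_j}\big\rceil\ge2 .$$
Block $j$ consists of $a=a_j$ consecutive groups of $b_j$ time steps. Throughout group $i$ set
$$g(t)^\top\zeta=\zeta^{(i)}-\zeta^{(i-1)},\qquad \zeta^{(0)}=\zeta^{(a)}=0 .$$
The sensor stores only $\kappa_j,\zeta^{(i-1)},\zeta^{(i)}$, so the order is three.

A set is open if it meets every group. Averaging one share from each group then gives $\kappa$. If a set misses group $i_0$, take $h^{(i)}=-i$ for $i<i_0$ and $h^{(i)}=a-i$ for $i\ge i_0$. Since $q_2^{-b_j}=O((\log j)^{\gamma-1})$, we have $\ell_j=O((\log j)^\gamma\log\log j)$ as $j\to\infty$. Thus (S1) holds.

The eavesdropper opens $B_j$ with probability $(1-q_2^{b_j})^{a_j}\le(j+2)^{-2}$, which gives (S2). The user fails to open it with probability at most
$$a_jq_1^{b_j}\le4\log(j+2)(q_1/q_2)^{b_j}\le1/2 .$$
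The number of blocks in $[t/2,t)$ is at least a constant times $t/((\log t)^\gamma\log\log t)$. Hence (S3) holds with $\beta=1/2$ and $\varphi(t)=2t/(\log(t+2))^\alpha$. Lemma 2 completes the proof. ∎

## 4. Tradeoff between Secrecy and Order

The growth in Theorem 1 is slightly slower than exponential. The next theorem shows that a loss of this form is unavoidable.

**Theorem 3 (Growth is limited by order).** *Consider an admissible linear mechanism of order $d(k)$, and put $N=n+d(k)$. Almost surely, for all large $k$,*
$$\log\operatorname{tr}P_2(k)\le\frac{c\,N^{3/2}\,k}{(\log k)^{1/(2N)}}, \tag{6}$$
*where $c$ depends only on $p_1,p_2,\rho$.* ⋄

**Corollary 4.** *A linear mechanism that achieves exponential secrecy has*
$$d(k)\ge\Big(\frac13-o(1)\Big)\frac{\log\log k}{\log\log\log k}.$$
*In particular, its order is unbounded.* ⋄

Indeed, if the left side of (6) is at least $\theta k$ for all large $k$, with $\theta>0$, then $\log\log k\le3N\log N+2N\log(c/\theta)$.

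This bound is nearly attained. Let $D(p\|p')$ be the Kullback–Leibler divergence between Bernoulli laws, and put
$$\theta^\star=\min\{2\log\rho,\ D(p_2\|p_1)\}.$$

**Theorem 5 (Exponential secrecy).** *Let Assumption 1 hold and $p_1>p_2$. For every $\eta>0$ and $0<\theta<\theta^\star$ there is a linear mechanism of order $\log_2\log k+O(1)$, with packets in $\mathbb R^{m+1}$, that satisfies (4) and*
$$\liminf_k k^{-1}\log\operatorname{tr}P_2(k)\ge\theta\quad\text{almost surely.}$$
*For every admissible linear mechanism, of any order, the corresponding upper limit is almost surely at most $\theta^\star$.* ⋄

Thus larger orders do not increase the supremum of the attainable exponents.

We derive Theorem 3 from a general property of Kalman filters. Let $\xi(t)\in\mathbb R^N$ and measurements $z(t)$ of any dimension satisfy
$$\begin{bmatrix}\xi(t+1)\\ z(t)\end{bmatrix}=\Psi_t\,\xi(t)+\psi(t),\qquad t\in\mathcal K=\{0,\dots,k-1\}. \tag{7}$$
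The matrices $\Psi_t$ are arbitrary, and $\xi(0),\psi(0),\psi(1),\dots$ are independent Gaussians, possibly degenerate. For $S\subseteq\mathcal K$ let $\Pi(S)=\operatorname{Cov}(\xi(k)\mid z(t),\,t\in S)$.

**Theorem 6 (A few measurements match almost all).** *For every model (7) and every integer $L\ge2$ there are $S,T\subseteq\mathcal K$ such that*
$$|S|\le(15NL^2)^N,\qquad |T|\le\frac{2Nk}{L},\qquad \Pi(S)\preceq(10^4k^5N^6)^N\,\Pi(\mathcal K\setminus T).$$
⋄

The proof is in the Appendix. The bound on $|S|$ does not depend on $k$. The theorem is a counterpart of the length–width inequality of Moore and Shannon (1956), by which a relay network has a short path or a small cut.

**Proof of Theorem 3.** Fix a large $k$, so that $\operatorname{tr}\mathbb EP_1(k)\le k^2$. With $z=\hat y$ and $\xi=(x,s)$, padded with zeros, the plant and the mechanism have the form (7). Let $\pi(S)$ be the trace of the $x$-block of $\Pi(S)$. It decreases as $S$ grows, and $\operatorname{tr}P_i(k)$ is its value at the reception set of receiver $i$.

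The user misses all packets in a given set $V$ with probability $q_1^{|V|}$. Therefore
$$\pi(\mathcal K\setminus V)\le k^2q_1^{-|V|}\quad\text{for every }V\subseteq\mathcal K. \tag{8}$$

Put $\lambda=\log k/(2\log(1/p_2))$ and $\Lambda=\lambda^{1/(2N)}/\sqrt{15N}$. It suffices to prove $\log\operatorname{tr}P_2(k)=O(Nk/\Lambda)$. If $\Lambda<2$, this follows from $\operatorname{tr}P_2(k)\le\operatorname{tr}\operatorname{Cov}x(k)\le\rho^{3k}$.

Otherwise take $L=\lfloor\Lambda\rfloor$. Then $60^N\le(15NL^2)^N\le\lambda$, so $N=O(\log\log k)$. We construct $J=\lceil k^{3/4}\rceil$ disjoint sets $S_1,\dots,S_J$, each of size at most $\lambda$.

Let $U$ be the union of the sets already chosen. Replace $z(t)$ by zero for $t\in U$, apply Theorem 6 to this model, and take $S\setminus U$ as the next set $S_l$. By (8) with $V=T\cup U$,
$$\log\pi(S_l)\le N\log(10^4k^5N^6)+2\log k+\Big(\frac{4Nk}{\Lambda}+J\lambda\Big)\log\frac1{q_1}.$$
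Since $Nk/\Lambda\ge k/\sqrt\lambda$, the right side is at most $5\log(1/q_1)Nk/\Lambda$ for large $k$.

The eavesdropper intercepts all of $S_l$ with probability at least $p_2^\lambda=k^{-1/2}$, independently for different $l$. The probability that it obtains none of the $J$ sets in full is at most $\exp(-k^{1/4})$. The Borel–Cantelli lemma gives (6). ∎

**Remark 2.** Theorem 3 also holds for random public gains $\Xi_k$ that are independent of the noises and the links. This includes random withholding. By Markov's inequality and the Borel–Cantelli lemma, almost every gain sequence has conditional expected user error at most $k^2$ for large $k$, which is all that the proof uses. ⋄

**Proof of Theorem 5.** Choose $p'\in(p_2,p_1)$ and $\theta'$ with $\theta<\theta'<\theta_0:=D(p'\|p_1)$. Let $M$ be a large constant integer and put $M_i=2^iM$.

*The tree.* The times in $B_j$ are the leaves, from left to right, of a tree of gates with root at level $H=\lceil\log_2\log(j+3)\rceil$. A gate at level $0$ has $M$ leaves as children and threshold $\lceil p'M\rceil$. A gate at level $i\ge1$ has $M_i$ children at level $i-1$ and threshold $2$.

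The root has value $\kappa$. A gate with value $V$ and threshold $\tau$ owns $\tau-1$ coordinates $\zeta^{(1)},\dots,\zeta^{(\tau-1)}$ of $\zeta$. It gives its $a$-th child the value $V+\sum_{l=1}^{\tau-1}a^l\zeta^{(l)}$. The value of leaf $t$ defines $\kappa+g(t)^\top\zeta$.

The sensor stores $\kappa_j$ and the coordinates owned by the ancestors of the current leaf. This is at most $M+H$ numbers. Since $j\le t_j$, the order is as claimed.

*Condition (S1).* A leaf is open if it is received. A gate is open if at least $\tau$ of its children are open, and a reception set is open if the root is. Polynomial interpolation recovers the value of every open gate.

Suppose the root is closed, and raise its value by one. At a closed gate whose value has been raised by $\Delta$, change its coordinates so that child $a$ is raised by $\Delta\prod_b(1-a/b)$, where $b$ runs over the open children. This polynomial has degree less than $\tau$ and vanishes at the open children. Continue at the closed children.

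No received leaf changes, so the total change $h$ of $\zeta$ satisfies $1+g(t)^\top h=0$ at all reception times. At every gate $|\Delta|\le\ell_j$, and $\zeta$ has fewer than $\ell_j$ coordinates. Hence $|h|\le2^M\ell_j^{3/2}$. Also $|g(t)|=O(\ell_j)$, and $\ell_j\le(2^HM)^{H+1}=j^{o(1)}$.

*Condition (S2).* Let $\alpha_i$ be the probability that a gate at level $i$ is open for the eavesdropper. Chernoff's bound gives $\alpha_0\le e^{-MD(p'\|p_2)}$, and a union bound gives $\alpha_i\le(M_i\alpha_{i-1})^2$. For large $M$,
$$2^{-H}\log\frac1{\alpha_H}\ge MD(p'\|p_2)-\sum_{i\ge1}2^{1-i}\log M_i=MD(p'\|p_2)-2\log(4M)\ge2 .$$
Thus $\alpha_H\le(j+3)^{-2}$.

*Condition (S3).* Let $\beta_i$ be the probability that a gate at level $i$ is closed for the user. Then $\beta_0\le e^{-M\theta_0}$ and $\beta_i\le M_i\beta_{i-1}^{M_i-1}$. Induction gives $\beta_i\le\exp(-\theta_iM_0M_1\cdots M_i)$, where
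$$\theta_i=\theta_{i-1}-\frac{\theta_0+\log M_i}{M_i}.$$
For large $M$, all $\theta_i$ exceed $\theta'$. The user therefore fails to open $B_j$ with probability at most $e^{-\theta'\ell_j}$.

The blocks in $[\beta t,t)$ have total length $(1-\beta)t-O(\sqrt t)$. So (S3) holds with $\varphi(t)=\theta t$ whenever $(1-\beta)\theta'>\theta$. Lemma 2 proves the first assertion.

*The upper limit.* The bound $2\log\rho$ follows from $P_2(k)\preceq\operatorname{Cov}x(k)$. For the bound $D=D(p_2\|p_1)$ we use the change of measure from Stein's lemma. Let $\mathcal G_k$ be the set of reception patterns that are at most $e^{(D+\epsilon)k}$ times as likely under $p_2$ as under $p_1$. By the strong law, the eavesdropper's pattern almost surely lies in $\mathcal G_k$ for all large $k$. By Markov's inequality, the probability that it lies in $\mathcal G_k$ and that $\operatorname{tr}P_2(k)>e^{(D+2\epsilon)k}$ is at most $e^{-\epsilon k}\operatorname{tr}\mathbb EP_1(k)$. This is summable for every $\epsilon>0$. ∎

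## 5. Examples

Consider a scalar plant with $C=u=1$ and a block with two groups. The first coordinate of (5) measures $x(t)+A^t\kappa$. The second equals $\kappa+\nu\zeta$ in one group and $\kappa-\nu\zeta$ in the other. A receiver that hears both groups removes the mask exactly. For a receiver that hears only one, the shares of this block give $\kappa$ only to accuracy $\nu$, which corresponds to accuracy $|A|^t\nu$ for the state. Repetition within groups favors the better link, and adding groups makes it likely that the worse link misses one of them.

Next consider the second-order example of Tsiamis et al. (2016), where $\rho=1.2$, $p_1=0.9$ and $p_2=0.6$. Here $\gamma=\log10/\log4\approx1.661$. Theorem 1 gives a mechanism of order three with
$$\log\operatorname{tr}P_2(k)\ge k/(\log k)^{1.67}$$
for all large $k$, almost surely. By Theorem 3, every admissible linear mechanism of order three almost surely has $\log\operatorname{tr}P_2(k)=O(k/(\log k)^{0.1})$.

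For this plant $2\log\rho\approx0.365$ and $D(p_2\|p_1)\approx0.311$. Hence $\theta^\star\approx0.311$, and every smaller exponent is attained with order $\log_2\log k+O(1)$. These statements are asymptotic, and the constants have not been tuned for short horizons.

## 6. Conclusion

On i.i.d. lossy links without acknowledgments or keys, and under Assumption 1, almost sure secrecy is possible exactly when the user has the better link. Three state variables and one extra packet coordinate then suffice, at an arbitrarily small cost to the user. Exponential secrecy by a linear mechanism requires unbounded order, and the required order is $(\log\log k)^{1+o(1)}$.

Two gaps remain. Our bounds on the order differ by a factor of order $\log\log\log k$. For fixed order, Theorems 1 and 3 give different powers of $\log k$. We also do not know whether the extra packet coordinate can be avoided by a linear mechanism.

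## Appendix A. Proofs

### A.1 Proof of Lemma 2

For a small $\epsilon>0$ take
$$\sigma_j=\epsilon\rho^{-t_j/\beta},\qquad \nu_j=\epsilon\rho^{-t_j}e^{\varphi(t_j)/2}.$$
Write $\kappa(t)=\kappa_j$ for $t\in B_j$. Constants $c$ may change from line to line and do not depend on $\epsilon$, $t$ or $k$.

*The user.* The first component of (5) is the measurement (1) of $\tilde x(t)=x(t)+A^tu\,\kappa(t)$. This process obeys (1) with additional independent noises $A^{t_j}u\,\sigma_j\chi_j$, and $|A^{t_j}u|\sigma_j\le c\epsilon$. Its initial and process noise covariances are therefore at most $1+c\epsilon^2$ times the nominal ones. For each reception pattern, the error of the nominal Kalman predictor is a fixed linear function of the noises. Applied to the first component, that predictor thus estimates $\tilde x(k)$ with error covariance at most $(1+c\epsilon^2)P_0(k)$.

To estimate $\kappa(k)$, let $t<k$ be the last reception time. If the user opened a block $B_j\subseteq[\beta t,t)$, put $\hat\kappa=\kappa_j$. Otherwise let $\hat\kappa$ be the share received at time $t$. If nothing was received, put $\hat\kappa=0$.

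In the first two cases, the later increments of $\kappa$ contribute variance at most $\sum_{t_i\ge\beta t}\sigma_i^2\le c\epsilon^2\rho^{-2t}$. In the second case, by (S1), the noise in the share adds at most
$$\epsilon^2\rho^{-2t}\exp\big(\varphi(t)+c\sqrt{t+1}\big).$$
The event in (S3) depends only on receptions before $t$, so it is independent of the event that $t$ is the last reception. Using (S3) and then (2),
$$\mathbb E(\kappa(k)-\hat\kappa)^2\le c\epsilon^2\Big(q_1^k+\sum_{t<k}q_1^{k-1-t}\rho^{-2t}\Big)\le c\epsilon^2\rho^{-2k}.$$
Subtracting $A^ku\hat\kappa$ from the estimate of $\tilde x(k)$ gives
$$\sqrt{\operatorname{tr}\mathbb EP_1(k)}\le\sqrt{(1+c\epsilon^2)\operatorname{tr}\mathbb EP_0(k)}+c\epsilon .$$
Since $\operatorname{tr}P_0(k)\ge\min\{\operatorname{tr}Q,\operatorname{tr}\Sigma_0\}>0$, (4) holds for small $\epsilon$.

*The eavesdropper.* By (S2), almost surely there is $j_0\ge1$ such that no block $B_j$ with $j\ge j_0$ is opened. Fix such a reception pattern, and let $h_j$ be the vectors given by (S1).

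Fix $k>t_{j_0}$. The state $x(k)=X\omega$ and the intercepted data $Y\omega$ are linear in the vector $\omega$ of all whitened noises. If $Y\omega'=0$ and $\omega'\ne0$, the component of $\omega$ along $\omega'$ is independent of the data and of the orthogonal components. Hence
$$\operatorname{tr}P_2(k)\ge|X\omega'|^2/|\omega'|^2 .$$
Choose $\omega'$ by setting
$$\chi_{j_0}=1/\sigma_{j_0},\qquad w(t_{j_0}-1)=-A^{t_{j_0}}u,\qquad \zeta_j=h_j/\nu_j\quad(j\ge j_0,\ t_j<k),$$
with all other noises zero. For $t\ge t_{j_0}$ this gives $\kappa(t)=1$ and $x(t)=-A^tu$. Both components of every intercepted packet vanish, so $Y\omega'=0$.

By (S1) and the eventual monotonicity of $2t\log\rho-\varphi(t)$, we have $|\omega'|^2=O(k^3\rho^{2k}e^{-\varphi(k)})$, with a constant depending on $j_0$ and $\epsilon$. Since $|X\omega'|=|A^ku|$, the claim follows. ∎

### A.2 Links

A *link* is a positive definite quadratic form $F(a,b)$ in two vector arguments. Define
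$$(F\circ G)(a,c)=\min_b\,[F(a,b)+G(b,c)],\qquad F^*(a)=\min_bF(a,b).$$
Composition is associative and produces links. If $F\le KF'$ and $G\le KG'$, then $F\circ G\le K(F'\circ G')$. Thus a common approximation factor does not accumulate along a composition.

A link on $\mathbb R^r\times\mathbb R^r$ is *$\delta$-tight* if $F^*(a)\le\delta F(a,0)$ for all $a$.

**Lemma 7.** *Let $r\ge1$ and $0<\delta\le1/2$, and let $F,G$ be links on $\mathbb R^r\times\mathbb R^r$.*

*(a) If $F$ is not $\delta$-tight, there are links $H^-$ on $\mathbb R^r\times\mathbb R^{r-1}$ and $H^+$ on $\mathbb R^{r-1}\times\mathbb R^r$ with $F\le H^-\circ H^+\le(4/\delta)F$.*

*(b) If $F\circ G$ is $\delta$-tight, then $G^*(b)\le2\delta F(0,b)$ for all $b$.*

*(c) From finitely many positive definite forms $H_l$ on $\mathbb R^r$ one can select at most $r$ so that every form $H$ above all selected forms satisfies $H_l\le r^3H$ for all $l$. One can also select at most $r$ so that every positive definite $H$ below all selected forms satisfies $H\le r^3H_l$ for all $l$.*

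*Proof.* (a) After separate changes of coordinates in $a$ and $b$,
$$F=\sum_{j=1}^r(a_j^2-2s_ja_jb_j+b_j^2),\qquad 1>s_1\ge\dots\ge s_r\ge0 .$$
Then $F^*(a)=\sum_j(1-s_j^2)a_j^2$. Failure of tightness gives $1-s_r^2>\delta$, so $1-s_r>\delta/2$. Replacing the last summand of $F$ by $2(a_r^2+b_r^2)$ therefore yields a form between $F$ and $(4/\delta)F$. That form equals $\min_c[H(a,c)+H(b,c)]$, where
$$H(a,c)=2a_r^2+\sum_{j<r}\big[(1+s_j)a_j^2-2\sqrt{2s_j}\,a_jc_j+c_j^2\big]$$
is positive definite.

(b) Let $(a,b,c)$ be Gaussian with precision form $F+G$. It is a Markov chain, and tightness says $\operatorname{Cov}(a\mid c)\preceq\delta\operatorname{Cov}(a)$. After whitening each of the three vectors, the cross-covariances are square contractions with $R_{ac}=R_{ab}R_{bc}$. All singular values of $R_{ac}$ are at least $\sqrt{1-\delta}$, so the same holds for $R_{ab}$. Hence $\operatorname{Cov}(b\mid a)\preceq\delta\operatorname{Cov}(b)$. In terms of precision forms,
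$$\min_aF(a,b)+G^*(b)\le\delta\,[F(0,b)+G^*(b)],$$
which gives (b).

(c) We use the standard maximal-volume argument. Write each $H_l$ as a sum of $r$ squares of linear functionals. Among all these functionals choose $r$ with the largest absolute determinant, and select the forms they come from. By Cramer's rule, every functional is a combination of the chosen ones with coefficients in $[-1,1]$. Its square is therefore at most $r^2H$, so $H_l\le r^3H$. The second statement follows by inverting the matrices of the forms. ∎

### A.3 Chains

Fix integers $k\ge1$ and $L\ge2$, and put $\delta=1/(18k^2)$.

A *chain of width $r$* consists of at most $k$ consecutive steps. Each step has a nonnegative weight and a *strong link*. Each interval $I$ of steps has a *weak link* $f_I$. All links are on $\mathbb R^r\times\mathbb R^r$. In the application, strong means observed and weak means unobserved.

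A *cover* $\mathcal C$ of an interval is a partition into consecutive pieces, each of which is a single strong step or a weak interval. Its form $F_{\mathcal C}$ is the composition of the links of its pieces. Its *size* is the number of pieces, and its *loss* is the total weight of the weak pieces. We require of a chain that
$$F_{\mathcal C}\ge f_I\quad\text{for every cover }\mathcal C\text{ of }I. \tag{9}$$
Thus replacing a weak piece by any cover of it can only increase the form.

A *path* assigns a vector to each endpoint of a piece, and its *energy* is the sum of the link values. So $F_{\mathcal C}(a,b)$ is the least energy of a path from $a$ to $b$. An interval is *tight* if all its covers of size at most three have $\delta$-tight forms.

**Lemma 8.** *A tight interval of weight $W$ in a chain of width $r\ge1$ has a cover $\mathcal S$ of size at most $4rL$ and a cover $\mathcal D$ of loss at most $W/L$ such that $F_{\mathcal D}\le138k^3r^6F_{\mathcal S}$.*

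*Proof.* All covers below are covers of the given interval.

*Step 1: every cover has a tight form.* For a piece $P$, let $[P]$ be the cover consisting of $P$ and the weak intervals on its two sides, omitting empty ones. We claim that for every cover $\mathcal C$,
$$F_{\mathcal C}^*\le9\sum_{P\in\mathcal C}F_{[P]}^*. \tag{10}$$

Let $\mathcal C$ have pieces $P_1,P_2,\dots$ with links $F_1,F_2,\dots$. Start at $\xi_0=a$, and let $\xi_l$ minimize $F_l(\xi_{l-1},\cdot)$. Let $E_l$ be the energy on the first $l$ pieces, and put $c_l=F_{[P_l]}^*(a)$. Clearly $E_1\le c_1$.

For $l\ge2$ write $F_{[P_l]}=f\circ G$, where $f$ is the weak link to the left of $P_l$. By (9), $f(a,\xi_{l-1})\le E_{l-1}$. Choose $\xi'$ with $f(a,\xi')+G^*(\xi')=c_l$. Then $f(0,\xi_{l-1}-\xi')\le2E_{l-1}+2c_l$, and Lemma 7(b) gives
$$E_l-E_{l-1}\le G^*(\xi_{l-1})\le2G^*(\xi')+2G^*(\xi_{l-1}-\xi')\le2c_l+8\delta(E_{l-1}+c_l).$$
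Thus $E_l\le(1+8\delta)E_{l-1}+3c_l$. Since $(1+8\delta)^k\le3$, (10) follows.

For $P\in\mathcal C$ we have $F_{[P]}^*(a)\le\delta F_{[P]}(a,0)\le\delta F_{\mathcal C}(a,0)$. By (10), the form of every cover is $1/(2k)$-tight.

*Step 2: a base cover.* Scan the steps from left to right. If the next step weighs more than $W/(rL)$, make it a strong piece. Otherwise take as a weak piece the longest interval that starts there and weighs at most $W/(rL)$. Any two consecutive pieces together weigh more than $W/(rL)$. The resulting cover $\mathcal B$ therefore has pieces $J_1,\dots,J_h$ with $h\le2rL$.

*Step 3: the cover $\mathcal S$.* Apply the first part of Lemma 7(c) to the forms $F_{[P]}^*$, where $P$ ranges over all single strong steps. Obtain $\mathcal S$ from $\mathcal B$ by making the selected steps strong, splitting weak pieces where necessary. Its size is at most $2rL+2r\le4rL$.

By (9), $F_{\mathcal S}\ge F_{\mathcal B}$, and $F_{\mathcal S}\ge F_{[P]}$ for each selected $P$. The all-strong cover has the largest form of any cover. Applying (10) to it gives
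$$F_{\mathcal C}^*\le K_1F_{\mathcal S}^*\quad\text{for every cover }\mathcal C,\qquad K_1=9kr^3. \tag{11}$$

*Step 4: the cover $\mathcal D$.* Let $\mathcal D_l$ be the cover that keeps the piece $J_l$ and makes all other steps strong. We claim that every $b\in\mathbb R^r$ has a decomposition
$$b=\sum_{l=1}^hb_l,\qquad F_{\mathcal D_l}(0,b_l)\le3F_{\mathcal B}(0,b). \tag{12}$$

Start with an optimal $\mathcal B$-path from $0$ to $b$, and modify it in $h$ rounds. At the start of round $l$, the current path vanishes up to and including the left endpoint of $J_l$. Let $\xi$ be its value at the right endpoint, $E$ its energy on $J_l$, and $E'$ its energy on the later pieces. If $l=h$, put $b_h=\xi$, so that $F_{\mathcal D_h}(0,b_h)\le E$.

If $l<h$, write $F_{\mathcal D_l}=F\circ G$, split at the right endpoint of $J_l$. Then $F(0,\xi)\le E$. Step 1 and Lemma 7(b) give $G^*(\xi)\le E/k$. Consider the path that agrees with the current one through $J_l$ and then follows the continuation attaining $G^*(\xi)$. Its endpoint $b_l$ satisfies $F_{\mathcal D_l}(0,b_l)\le(1+1/k)E$.

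By (9), this continuation has $\mathcal B$-energy at most $E/k$. Subtract the new path from the current one. The difference vanishes through $J_l$, and its $\mathcal B$-energy is at most
$$\big(\sqrt{E'}+\sqrt{E/k}\big)^2\le(1+1/k)(E+E').$$
Since $h\le k$ and $(1+1/k)^k\le3$, this proves (12).

Now apply the second part of Lemma 7(c) to the forms $F_{\mathcal D_l}(0,\cdot)$. Let $\mathcal D$ keep the selected pieces $J_l$ and make all other steps strong. Its loss is at most $W/L$. We have $F_{\mathcal B}\le F_{\mathcal D}\le F_{\mathcal D_l}$ for the selected $l$. Hence $F_{\mathcal D}(0,\cdot)\le r^3F_{\mathcal D_l}(0,\cdot)$ for all $l$, and (12) gives
$$F_{\mathcal D}(0,b)\le h\sum_lF_{\mathcal D}(0,b_l)\le K_2F_{\mathcal B}(0,b),\qquad K_2=3k^2r^3. \tag{13}$$

*Step 5: comparison.* Given $(a,b)$, put $E=F_{\mathcal S}(a,b)$. By (11) there is $b'$ with $F_{\mathcal D}(a,b')\le K_1E$. Since $F_{\mathcal B}$ lies below both $F_{\mathcal S}$ and $F_{\mathcal D}$, we get $F_{\mathcal B}(0,b-b')\le2(1+K_1)E$. By (13),
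$$F_{\mathcal D}(a,b)\le2F_{\mathcal D}(a,b')+2F_{\mathcal D}(0,b-b')\le[2K_1+4K_2(1+K_1)]E\le138k^3r^6E. \qquad∎$$

An interval that is not tight allows the width to be reduced by one. This leads to the general case.

**Lemma 9.** *Let $K=10^4k^5N^6$. Every chain of width $r\le N$ and total weight $W$ has a cover $\mathcal S$ of size at most $(15NL^2)^r$ and a cover $\mathcal D$ of loss at most $2rW/L$ such that $F_{\mathcal D}\le K^rF_{\mathcal S}$.*

*Proof.* We use induction on $r$. For $r=0$ all forms vanish. Take $\mathcal S$ to be a single weak piece and $\mathcal D$ to be all strong. Now let $r\ge1$ and put $K_0=138k^3N^6$.

*Segments.* Repeatedly remove the shortest initial interval that is not tight. This cuts the chain into segments $I_1,\dots,I_h$ that are not tight, possibly followed by one tight segment. Each $I_j$ without its last step is tight or empty.

Apply Lemma 8 to these tight intervals, and append the last step of each $I_j$ as a strong piece. Every segment $I$, of weight $W_I$, then has covers $\mathcal S_I$ and $\mathcal D_I$ with
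$$\operatorname{size}\mathcal S_I\le4rL+1,\qquad \operatorname{loss}\mathcal D_I\le W_I/L,\qquad F_{\mathcal D_I}\le K_0F_{\mathcal S_I}. \tag{14}$$

*Cuts.* As in the shifting technique of Baker (1994), choose a residue class of indices $j\in\{1,\dots,h\}$ modulo $L$ whose segments have total weight at most $W/L$. Call these segments *cuts*. If the class is empty, there are at most $L$ segments, and concatenating the covers in (14) proves the lemma.

Otherwise let the cuts be $\Gamma_0,\dots,\Gamma_\mu$. Each $\Gamma_i$ has a cover of size at most three whose form $F_i$ is not $\delta$-tight. Fix this cover. By Lemma 7(a) there are links $H_i^\pm$, meeting in dimension $r-1$, with
$$F_i\le H_i^-\circ H_i^+\le72k^2F_i. \tag{15}$$

*A chain of smaller width.* Form a new chain of width $r-1$ with steps $1,\dots,\mu$. Step $i$ has the weight of the $L-1$ segments between $\Gamma_{i-1}$ and $\Gamma_i$. Its strong link is
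$$H_{i-1}^+\circ G_i\circ H_i^-,$$
where $G_i$ is the composition of the forms $F_{\mathcal S_I}$ of those segments. The weak link of the steps $i+1,\dots,j$ is
$$H_i^+\circ f_{I(i,j)}\circ H_j^-,$$
where $I(i,j)$ is the interval of old steps strictly between $\Gamma_i$ and $\Gamma_j$.

The new chain satisfies (9). Indeed, in the form of any new cover of the steps $i+1,\dots,j$, replace each interior factor $H_l^-\circ H_l^+$ by the smaller form $F_l$. What then lies between $H_i^+$ and $H_j^-$ is the form of an old cover of $I(i,j)$, which dominates $f_{I(i,j)}$.

Let $\mathcal S'$ and $\mathcal D'$ be the covers of the new chain given by the induction hypothesis. If $\mu=0$, take both empty and omit their forms below.

*Return to the old chain.* A cover $\mathcal C'$ of the new chain defines a cover of the old one as follows.

- The first and last cuts, and every cut at which two pieces of $\mathcal C'$ meet, receive their fixed covers.
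- Each weak piece of $\mathcal C'$ becomes the single weak piece $I(i,j)$.
- Every remaining segment $I$ receives $\mathcal S_I$.

Call this cover $\mathsf S(\mathcal C')$. Define $\mathsf D(\mathcal C')$ in the same way, with $\mathcal D_I$ in place of $\mathcal S_I$. Set $\mathcal S=\mathsf S(\mathcal S')$ and $\mathcal D=\mathsf D(\mathcal D')$.

Let $\Phi(\mathcal C')$ be the form of $\mathsf S(\mathcal C')$ with each $F_i$ replaced by $H_i^-\circ H_i^+$. It equals $F_{\mathcal C'}$ composed on the left and right with links that do not depend on $\mathcal C'$. By (14), (15) and the induction hypothesis,
$$F_{\mathcal D}\le K_0\Phi(\mathcal D')\le K_0K^{r-1}\Phi(\mathcal S')\le72k^2K_0K^{r-1}F_{\mathcal S}\le K^rF_{\mathcal S}.$$

The loss of $\mathcal D$ is at most $W/L$ from the cuts, $W/L$ from the covers $\mathcal D_I$, and $2(r-1)W/L$ from $\mathcal D'$. The total is at most $2rW/L$.

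Each piece of $\mathcal S'$, together with the following cut, yields at most $L(4rL+1)\le5NL^2$ pieces of $\mathcal S$. The same bound holds for the part up to and including $\Gamma_0$, and for the part after $\Gamma_\mu$. Hence
$$\operatorname{size}\mathcal S\le5NL^2\big((15NL^2)^{r-1}+2\big)\le(15NL^2)^r. \qquad∎$$

### A.4 Proof of Theorem 6

Suppose first that $\xi(0)$ and all $\psi(t)$ are nondegenerate. Let $E_t(a,b,z)$ be the precision form of $\psi(t)$ evaluated at $(b,z)-\Psi_ta$. For $t=0$, add the precision form of $\xi(0)$ evaluated at $a$. Put
$$e_t(a,b)=E_t(a,b,0),\qquad f_t(a,b)=\min_zE_t(a,b,z)\le e_t(a,b).$$
Given the measurements in $S$, the trajectory $(\xi(0),\dots,\xi(k))$ has the positive definite precision form
$$\sum_{t\in S}e_t(\xi_t,\xi_{t+1})+\sum_{t\notin S}f_t(\xi_t,\xi_{t+1}).$$
Minimizing over $\xi_0,\dots,\xi_{k-1}$ gives the form with matrix $\Pi(S)^{-1}$.

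Add $\epsilon(|a|^2+|b|^2)$ to every $e_t$ and $f_t$, so that they become links. Let $\Pi_\epsilon(S)$ be the corresponding matrices. They tend to $\Pi(S)$ as $\epsilon\downarrow0$.

Take the $e_t$ as strong links, compositions of the $f_t$ as weak links, and unit weights. This is a chain of width $N$. Apply Lemma 9, and let $S$ be the set of strong steps of $\mathcal S$ and $T$ the set of steps in weak pieces of $\mathcal D$. Their sizes are as required. Minimizing $F_{\mathcal D}\le K^NF_{\mathcal S}$ over the first argument and inverting gives
$$\Pi_\epsilon(S)\preceq K^N\,\Pi_\epsilon(\mathcal K\setminus T).$$
There are finitely many pairs $(S,T)$, so one pair occurs along a sequence $\epsilon\downarrow0$. The inequality passes to the limit.

In the degenerate case, add $\epsilon I$ to the covariances of $\xi(0)$ and of all $\psi(t)$. For each vector $c$, the conditional variance of $c^\top\xi(k)$ given the measurements in a set $S$ is an infimum, over linear estimators, of nondecreasing affine functions of $\epsilon$. It therefore decreases to $c^\top\Pi(S)c$ as $\epsilon\downarrow0$. The same subsequence argument completes the proof. ∎
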